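# An Exact Criterion for Vanishing Excess Regret in Parallel Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Monte Carlo Tree Search (MCTS) must choose new rollouts while earlier simulations are still running. Liu et al. (2020b) measure the resulting loss by the *excess regret* over sequential search. They give two necessary conditions for it to vanish, and argue that it vanishes for WU-UCT at depth 2. We prove a necessary and sufficient condition, for tasks with continuous returns and for a class of shared-tree algorithms that includes TreeP, WU-UCT and both forms of virtual loss. A pending simulation must be penalized at least as much as its worst outcome would warrant, and the penalty must fade quickly enough. Exactly under this condition, parallel and sequential search build the *same tree* with probability tending to one, at every depth. The condition also characterizes vanishing expected excess regret, at depth 2 for the logarithmic bonus and at every depth for a range of polynomial bonuses. It reverses the earlier design advice. Soft virtual loss passes above an explicit threshold, every rule with unbiased action values fails, and the worst-case limiting excess regret of WU-UCT with $M$ workers on two-action tasks is $\Theta(\sqrt M)$.

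## 1 Introduction

MCTS, and UCT in particular (Kocsis & Szepesvári, 2006), is a standard tool for planning and game playing (Silver et al., 2016). Most of its time goes into simulations, so implementations spread these over many workers. Each selection is then made without the results of the simulations in progress.

Liu et al. (2020b) began the study of the regret that this causes. Their Theorem 1 states that excess regret can vanish on all tasks only if the modified action values are unbiased and the modified visit counts include every pending simulation. Their Theorem 2 bounds the regret of WU-UCT at depth 2 by a sequential bound plus $\mathcal O(M/\sqrt{\ln n})$, where $n$ is the number of rollouts. The first result gives no sufficient condition. The second compares two upper bounds, so it does not control the difference between the regrets themselves. This leaves the question: *exactly which treatments of pending simulations make parallelization asymptotically free?*

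We answer it for shared-tree algorithms with monotone adjustments (Theorem 1). The answer has two uses. First, it classifies the standard algorithms. In particular, the excess regret of WU-UCT does not vanish even at depth 2, and we determine its order (Theorem 2). Second, it tells a designer how much virtual loss is enough (Section 5).

## 2 Preliminary: UCT with Pending Simulations

**Tasks.** A task is a finite rooted tree whose internal nodes have at least two children. Depth counts levels, so a depth-2 task is a root with its leaves. A *two-action task* is a depth-2 task with two leaves. Every rollout descends to a leaf, and the $i$th rollout sent to leaf $\ell$ returns $X_{\ell,i}\in[0,1]$. Returns are independent, and identically distributed at each leaf.

Let $\mu_w$ be the largest mean of a leaf in the subtree of $w$. A task is *regular* if the leaf means are distinct and every leaf, except possibly the best one, has an atomless law. An internal node $u$ then has a unique best child $u^*$. Its other children $v$ are *inferior*, with gaps $\Delta_v=\mu_u-\mu_v$.

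**Schedules.** There are $M\ge2$ workers, so at most $M-1$ rollouts are pending at any selection. For some constant $\Lambda$, rollout $t$ completes before rollout $t+\Lambda$ is selected. Otherwise completion times are arbitrary, and may depend on the returns of launched rollouts. In the *pipeline schedule*, the pending rollouts are exactly the last $M-1$ launched. This describes busy workers with equal simulation times.

**Tree policy.** A node $w$ stores the number $N_w$ of completed rollouts through it, their mean return $Q_w$, and the number $O_w$ of pending ones. A *rule* $(p,f)$ sets
$$\overline Q_w=Q_w-p(N_w,O_w,Q_w),\qquad \overline N_w=N_w+f(O_w).$$
The penalty $p(N,k,q)$ is nonincreasing in $N\ge1$ and nondecreasing in $k$ and $q$, with $p(N,0,q)=0$. The function $f$ is nondecreasing, with $f(0)=0$.

While some child of the current node has $N_w=0$, the child with the fewest launches is selected. Afterwards the policy maximizes
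$$I_w=\overline Q_w+\sqrt{h\Big(\sum\nolimits_{w'}\overline N_{w'}\Big)\Big/\overline N_w}, \tag{1}$$
where $w'$ ranges over the children. Ties are broken in a fixed order. We allow two bonuses:

- the *logarithmic bonus* of UCT, $h(t)=2c^2\ln t$ with $c>1/2$;
- the *polynomial bonus*, $h(t)=2c^2t^\rho$ with $c>0$ and $0<\rho<1/3$.

The sequential counterpart uses (1) with nothing pending.

## 3 Overview of the Main Results

Our criterion consists of two conditions.

- **Enough pessimism.** For all $1\le k\le M-1$ and $q\in(0,1)$,
$$\liminf_{N\to\infty}N\,p(N,k,q)\ \ge\ kq+\frac{1-q}{2}\,\big(k-f(k)\big)_+ .\tag{A}$$
- **A fading penalty.**
$$\lim_{N\to\infty}h(N)\,p(N,M-1,1)=0.\tag{B}$$

To interpret (A), consider an inferior child with value $q$ and gap $\Delta\le1-q$. When it competes with the best child, its bonus is about $\Delta$. If its $k$ pending simulations all returned zero, its index would fall by about $k(q+\Delta/2)/N$. The rule lowers it in advance by about $p+f(k)\Delta/(2N)$. Condition (A) says that the second amount covers the first for every possible $\Delta$. The parallel search then launches only simulations that the sequential search would also want.

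Condition (B) concerns the best child, which almost always has pending rollouts. Lowering its index by $p$ sends on the order of $p\,h(n)$ extra rollouts to each inferior child.

## 4 Vanishing Excess Regret: Theory and Implications

### 4.1 What Should a Parallel Search Preserve?

Let $x_\ell(n)$ count how many of the first $n$ rollouts go to leaf $\ell$, and let $\mu^*$ be the best leaf mean. The excess regret is
$$\mathrm{Excess}(n)=\sum_\ell(\mu^*-\mu_\ell)\,\mathbb E\big[x_\ell(n)-x^{\rm seq}_\ell(n)\big].$$
We run both searches on the same array $(X_{\ell,i})$. If $x(n)=x^{\rm seq}(n)$, then every count and every value in the two trees agrees once the pending rollouts finish.

### 4.2 Exactly When Does Excess Regret Vanish?

**Theorem 1.** *Fix $M\ge2$, either bonus, and a rule. The following are equivalent.*

1. *Conditions (A) and (B) hold.*
2. *For every regular task of any depth and every schedule, $\Pr\big(x(n)=x^{\rm seq}(n)\big)\to1$.*
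3. *For every regular depth-2 task and every schedule, $\mathrm{Excess}(n)\to0$.*

*For the polynomial bonus, they are also equivalent to:*

4. *For every regular task of any depth and every schedule, $\mathrm{Excess}(n)\to0$.*

*If (A) or (B) fails, then $\limsup_n\mathrm{Excess}(n)>0$ on some regular two-action task under the pipeline schedule.*

For the logarithmic bonus at depth greater than 2, the theorem gives exact agreement with probability tending to one. It makes no claim about the expectation in that case.

Some restriction on the tasks is unavoidable.

**Proposition 1.** *With the logarithmic bonus and the pipeline schedule, every rule has non-vanishing excess regret on some two-action task, if constant returns are allowed at both leaves.*

Within our class, therefore, the conclusion of Theorem 1 of Liu et al. (2020b), that some bad task exists, holds whether or not their conditions are met. Regular tasks do separate good rules from bad ones.

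### 4.3 A Second Look at Existing Algorithms

The table applies Theorem 1 to the standard rules. Here $n_{\rm VL}>0$ and $r_{\rm VL}\ge0$, with $r_{\rm VL}>0$ for the hard version.

| Algorithm | $p(N,k,q)$ | $f(k)$ | Verdict |
|---|---|---|---|
| TreeP | $0$ | $0$ | fails (A) |
| WU-UCT | $0$ | $k$ | fails (A) |
| Hard virtual loss | $r_{\rm VL}k$ | $0$ | fails (B) |
| Soft virtual loss | $\dfrac{(q+r_{\rm VL})n_{\rm VL}k}{N+n_{\rm VL}k}$ | $n_{\rm VL}k$ | passes iff $n_{\rm VL}(1+r_{\rm VL})\ge1$ |

In the last row (B) always holds, and (A) is linear in $q$. At $q=1$ it reads $n_{\rm VL}(1+r_{\rm VL})\ge1$, which implies the inequality at $q=0$.

On regular tasks, neither condition of Liu et al. (2020b) is necessary for the statements of Theorem 1. The rule $p=k/N$, $f=0$ violates both, yet satisfies (A) and (B).

Their unbiasedness condition in fact *excludes* vanishing excess regret. At a best leaf with constant return $q$, their action value gap equals $p(N,O,q)$. Under the pipeline schedule, a zero gap forces $p(N,M-1,q)=0$ for infinitely many $N$, so (A) fails.

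For WU-UCT we can determine the size of the loss.

**Theorem 2.** *Run WU-UCT with either bonus under the pipeline schedule. There are constants $C_*,c_*>0$, independent of $M\ge2$ and of the task, such that:*

1. *$\liminf_n\mathrm{Excess}(n)>0$ on every regular two-action task whose inferior leaf has a density bounded away from zero on $[0,1]$;*
2. *$\liminf_n\mathrm{Excess}(n)\ge c_*\sqrt M$ on some regular two-action task;*
3. *$\limsup_n\mathrm{Excess}(n)\le C_*(K-1)\sqrt M$ on every regular depth-2 task with $K$ actions.*

These tasks lie within the setting of Theorem 2 of Liu et al. (2020b). The term $R_{\rm UCT}(n)$ in that theorem is derived as an upper bound on the sequential regret, and its slack can hide a positive constant.

## 5 Theory in Practice: How Much Virtual Loss?

Counting pending simulations is not enough, but one change repairs WU-UCT. Treat each pending simulation as a return of zero:
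$$\overline Q=\frac{NQ}{N+O},\qquad \overline N=N+O.$$
This is the familiar soft virtual loss with $n_{\rm VL}=1$ and $r_{\rm VL}=0$. It meets (A) with equality, so it is the asymptotically smallest penalty that works with WU-UCT's counts.

Exact calibration can also be avoided. For every $\gamma>0$, the penalty $p=\gamma k/\sqrt N$ satisfies both conditions, whatever $f$ is. All these guarantees are asymptotic in $n$ for fixed $M$, and do not rank the rules at small budgets.

## 6 Related Works

The closest work is Liu et al. (2020b), from which we take excess regret and the modified statistics. Their framework also contains leaf and root parallelization and history-dependent adjustments, which we do not treat.

Virtual loss appears in Chaslot et al. (2008), and its soft form in Silver et al. (2016). WU-UCT is due to Liu et al. (2020a), and Cazenave (2021) studies the related virtual mean. Oren et al. (2026) prove evaluation guarantees for a particle-based parallel search, which address a different question from excess regret. Polynomial bonuses were advocated by Shah et al. (2020). Our range of exponents does not include their $t^{1/4}/\sqrt N$ bonus.

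For bandits with delayed feedback, Joulani et al. (2013) couple delayed and undelayed learners through per-arm reward streams, as we do. Their reduction gives excess regret $\mathcal O(M\sum_v\Delta_v)$, a bound that does not decrease with $n$. Verma et al. (2022) replace pending outcomes by the minimum value in Bayesian optimization and prove sublinear regret.

Fan & Glynn (2022) use renewal arguments to obtain limit laws for the counts of sequential UCB. We share that viewpoint, and our local linearization of a curved boundary is standard in nonlinear renewal theory (Woodroofe, 1982). Here the counts must be identified exactly, with pending rollouts and at every level of a tree.

## 7 Conclusion

For monotone shared-tree rules on regular tasks, conditions (A) and (B) determine whether parallel search asymptotically reproduces sequential search. Soft virtual loss of sufficient strength does so, and WU-UCT does not. Expected excess regret for the logarithmic bonus beyond depth 2 remains open, as do convergence rates.

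# Supplementary Material

Appendix A identifies visit counts with first-passage times. Appendices B and C prove the two directions of Theorem 1, and Appendix C also proves Proposition 1. Appendix D proves Theorem 2.

## A Proofs: Visit Counts as First-Passage Times

*Decision $t$ at $u$* is the selection made at $u$ after $t$ rollouts have been launched through $u$. For a child $w$, put $L_w(t)=N_w(t)+O_w(t)$. Let $S_w(j)$ be the total return of the first $j$ rollouts launched through $w$.

At a node with $K$ children, policy (1) applies after at most $K+\Lambda$ decisions. The argument of $h$ in (1) is $t+\mathcal O(1)$, and $Q_w=S_w(L_w)/L_w+\mathcal O(1/L_w)$. Both bonuses are increasing and unbounded, and satisfy
$$h(t/2)\asymp h(t),\qquad h(t)=o(t^{1/3}),\qquad h\big(t+\mathcal O(t^{2/3})\big)=h(t)+o(1).$$

Constants $C$ are deterministic and may change from line to line. They may depend on the task, the rule, the bonus, $M$ and $\Lambda$. Sequential search is the rule $p=k/N$, $f=0$ run with nothing pending, so every result that assumes (A) or (B) applies to it.

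### A.1 Coarse Bounds

Let $G\ge1$ be the least integer such that $|S_\ell(j)-j\mu_\ell|\le j^{3/5}$ for all leaves $\ell$ and all $j\ge G$. By Hoeffding's inequality, $G$ has finite moments of all orders.

**Lemma 1.** *Suppose the leaf means are distinct. There is $c_0\in(0,1]$ such that $L_w(t)\ge c_0h(t)-C$ for every non-root $w$ and $t\ge1$. Under (B), there is an almost surely finite $T\ge G$ with*
$$|S_w(j)-j\mu_w|\le Cj^{3/5}\qquad(w\text{ non-root},\ j\ge T),\tag{2}$$
$$L_v(t)\le T+Ch(t)\qquad(v\text{ inferior},\ t\ge1).\tag{3}$$
*For the polynomial bonus, $T$ has finite moments of all orders. For the logarithmic bonus at depth 2, we may take $T$ integrable.*

*Proof.* Among the decisions in $[t/2,t)$ at $u$, some child is selected at least $t/(2K)-1$ times. For large $t$, its index at the last of these is at most $2$. At that decision, every child therefore has bonus at most $2+p(1,M-1,1)$. This gives the lower bound. In particular, every node is visited infinitely often.

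We prove (2) and (3) from the leaves upward. At leaves, (2) holds with threshold $G$. Suppose it holds at the children of $u$ with threshold $T'\ge1$, and let $\delta$ be the smallest gap at $u$. By the lower bound and (B), there is a constant $C'$ such that $h(t)\ge C'T'$ implies $|\overline Q_w-\mu_w|\le\delta/4$ for all children $w$. Let $T''$ be the first such $t$.

An inferior child $v$ selected at $t\ge T''$ has bonus at least $\delta/2$, so $L_v(t)\le Ch(t)$. This gives (3) with threshold $T''+1$. For $t\ge C(T'+T'')^{5/3}$, the inferior children have received $\mathcal O(t^{3/5})$ rollouts, so (2) passes from $u^*$ to $u$. Take $T$ to be the largest threshold. For the polynomial bonus it is bounded by a polynomial in $G$.

For the logarithmic bonus at depth 2, choose $\theta<1$ with $\kappa=4\theta c^2>1$. For large $t$, the count $j=L_{u^*}(t)$ is large, so
$$I_{u^*}(t)\ge S_{u^*}(j)/j-\delta/4+\sqrt{\theta h(t)/j}.$$
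For large $t_0$, Hoeffding's inequality and the monotonicity of $h$ give
$$\Pr\big(\exists t\ge t_0: I_{u^*}(t)<\mu_u-\delta/2\big)\le\sum_{j\ge1}e^{-j\delta^2/8-2\theta h(t_0)}=\mathcal O(t_0^{-\kappa}).$$
The last time $H$ with $I_{u^*}<\mu_u-\delta/2$ (zero if there is none) is thus integrable. After $H$, an inferior leaf with $L_v\ge G+C$ can be selected only if its bonus is at least $\delta/4$. Hence $T=G+H+C$ works. ∎

### A.2 Locating the Count

Fix an inferior child $v$ of $u$ and a large real $n$. Write $\Delta=\Delta_v$ and $J=h(n)/\Delta^2$. Let $W_\alpha(y)$ be the set of integers within $\alpha y^{2/3}$ of $y$. Define
$$Z(j,t)=S_v(j)-j\mu_u+\sqrt{jh(t)},\qquad Z(j)=Z(j,n),$$
$$\tau(z)=\min\{j\ge J-J^{2/3}:Z(j)\le z\}.$$
By (2), for $j\ge T$,
$$Z(j)=\Delta\sqrt j\,\big(\sqrt J-\sqrt j\big)+\mathcal O(j^{3/5}).\tag{4}$$
For $j\asymp J$, it follows that $Z(j)\le C$ forces $j\ge J-\mathcal O(J^{3/5})$, and $Z(j)\ge-C$ forces $j\le J+\mathcal O(J^{3/5})$. If $v$ is a leaf, then $Z$ does not depend on the algorithm and (4) holds for $j\ge G$.

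**Lemma 2.** *Assume (B), and fix $\alpha\ge1$ and $\eta\in(0,1]$. If $C_1$ is large enough, then on the event $\mathcal G_n=\{h(n)\ge C_1T\}$, every $m\in W_\alpha(n)$ satisfies*
$$L_v(m)\in W_1(J),\qquad \tau(\eta)\le N_v(m)\le L_v(m)\le\tau(-M).$$
*If (A) also holds, then $L_v(m)\le\tau(-\eta)$.*

*Proof.* Here $o(1)$ denotes a term that can be made arbitrarily small, uniformly on $\mathcal G_n$, by increasing $C_1$. Since $T\ge1$, increasing $C_1$ also forces $n$ to be large.

*An identity.* Consider a decision $s\le m$ with $L_v(s)\ge c_0h(n)/2$. Let $N,O,Q$ be the statistics of $v$ at $s$, and put $b=\sqrt{h(s)/N}$. Both $s$ and $L_v(s)$ exceed a large multiple of $T$. Lemma 1 then gives $N\asymp h(s)$ and $L_{u^*}(s)\ge s/2\ge T$. By (2) and (B),
$$I_{u^*}-\mu_u=\mathcal O(s^{-2/5})+\mathcal O\big(\sqrt{h(s)/s}\big)+o(1/h(s))=o(1/N).$$
Expanding the bonus of $v$ gives
$$N(I_v-I_{u^*})=\Big[NQ-N\mu_u+\sqrt{Nh(s)}\Big]-Np(N,O,Q)-\tfrac12f(O)\,b+o(1).\tag{5}$$
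The bracket equals $Z(N,s)$ if $O=0$, or if rollouts complete in launch order. Moreover $Q=\mu_v+o(1)$ and $p\ge0$, so
$$v\text{ is selected at }s\ \Longrightarrow\ b\ge\Delta-o(1).\tag{6}$$

*Lower bound.* Inferior children receive $\mathcal O(h(n))$ of the first $m$ rollouts, and each rollout is pending during at most $\Lambda$ decisions. Hence some decision $s\in[m-\mathcal O(h(n)),m)$ selects $u^*$ with $O_v=0$. By Lemma 1, identity (5) applies there, and gives $Z(N,s)\le o(1)$. As $h(s)=h(n)+o(1)$, we obtain $Z(N)\le\eta$. By (4), $N\ge J-J^{2/3}$. Thus $\tau(\eta)\le N\le N_v(m)$.

*Upper bound.* Let $J-J^{2/3}\le j<L_v(m)$. Then $v$ was selected at some $s<m$ with $N+O=j$, and (5) applies because $J\ge h(n)$. Pending returns are nonnegative, so $S_v(j)\ge NQ$. Also $\sqrt{jh(s)}=\sqrt{Nh(s)}+Ob/2+o(1)$ and $h(s)\le h(n)+o(1)$. Using $I_v\ge I_{u^*}$ in (5), and then (6), we get
$$Z(j)\ge Np(N,O,Q)+\tfrac12\big(O+f(O)\big)\Delta-O\mu_u-o(1).\tag{7}$$
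The right side exceeds $-M$, so $L_v(m)\le\tau(-M)$. By (3) and (4), every such $j$ is at most $J+\mathcal O(J^{3/5})$. Hence $L_v(m)\in W_1(J)$.

Finally assume (A). Apply it at values $q\uparrow\mu_v\in(0,1)$. Since $p$ is monotone in $q$ and $\Delta\le1-\mu_v$,
$$Np(N,O,Q)\ge O\mu_v+\tfrac12\big(O-f(O)\big)\Delta-o(1).$$
Substituting in (7) gives $Z(j)\ge-o(1)>-\eta$. ∎

### A.3 Nearby Levels Are Crossed Together

For the *sequential* run, put $D_v(z)=\tau(-z)-\tau(z)$.

**Lemma 3.** *For all large $n$, all $z\ge0$ and all $r\ge1$, we have $\mathbb E D_v(z)^r\le C_r(1+z)^r$. Moreover,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\Pr\big(D_v(\eta)>0\big)=0.$$

*Proof.* The rollouts through $v$ form a sequential search rooted at $v$. Given the first $j$ of them, the next return $X$ is a fresh draw from a known leaf in that subtree. For large $n$ and $j\ge J-J^{2/3}$,
$$Z(j+1)-Z(j)=X-\mu_u+\sqrt{h(n)}\big(\sqrt{j+1}-\sqrt j\big),$$
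and the last term lies in $[0,3\Delta/4]$. The increments therefore lie in $[-1,2]$ and have conditional mean at most $-\Delta/4$. Azuma's inequality, applied from the stopping time $\tau(z)$, gives $\Pr(D_v(z)>l)\le e^{-l/C}$ for $l\ge16z/\Delta$. The moment bounds follow.

By (4), with probability tending to one the walk starts above $3$, and then $Z(\tau(3))>2$. If also $D_v(\eta)>0$ with $\eta\le1$, the walk must land in $(-\eta,\eta]$ within $D_v(3)$ steps after $\tau(3)$.

Let $\omega(y)$ be the largest mass that a leaf law in the subtree of $v$ gives to an interval of length $y$. These laws are atomless, so $\omega(y)\to0$ as $y\to0$. For every $l$,
$$\limsup_n\Pr\big(D_v(\eta)>0\big)\le C/l+l\,\omega(2\eta).$$
Let $\eta\to0$ and then $l\to\infty$. ∎

## B Proofs: The Conditions Are Sufficient

From now on, $T$ is the larger of the thresholds for the two runs. Note that $\Pr(\mathcal G_n)\to1$.

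**Statement 1 implies statement 2.** Let $x_u(m)$ be the vector of leaf counts of the first $m$ rollouts through $u$, and put
$$R_u(n,\alpha)=\max_{m\in W_\alpha(n)}\big\|x_u(m)-x_u^{\rm seq}(m)\big\|_1.$$
We show from the leaves upward that $\Pr(R_u(n,\alpha)>0)\to0$ for every $\alpha\ge1$. At a leaf, $R_u=0$.

Let $u$ be internal. For an inferior child $v$, set $\beta_v=R_v(h(n)/\Delta_v^2,1)$. Both runs read the same returns, all in $[0,1]$, so their walks $Z$ differ by at most $\beta_v$ on $W_1(J)$. On $\mathcal G_n$, Lemma 2 therefore places both $L_v(m)$ and $L_v^{\rm seq}(m)$ in
$$\big[\tau^{\rm seq}(\eta+\beta_v),\ \tau^{\rm seq}(-\eta-\beta_v)\big].$$
So these counts differ by at most $D_v(\eta+\beta_v)$. The two counts of $u^*$ differ by at most the sum of these quantities. They equal $m-\mathcal O(h(n))$, and hence lie in $W_{\alpha+1}(n)$.

For any child $w$,
$$\|x_w(j)-x_w^{\rm seq}(j')\|_1\le\|x_w(j)-x^{\rm seq}_w(j)\|_1+|j-j'|.$$
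Summing over the children gives, on $\mathcal G_n$,
$$R_u(n,\alpha)\le R_{u^*}(n,\alpha+1)+\sum_{v\ne u^*}\big[\beta_v+2D_v(\eta+\beta_v)\big].\tag{8}$$
By the induction hypothesis,
$$\limsup_n\Pr\big(R_u(n,\alpha)>0\big)\le\sum_{v\neq u^*}\limsup_n\Pr\big(D_v(\eta)>0\big).$$
Let $\eta\to0$ and apply Lemma 3. At the root this is statement 2.

**Statement 1 implies statement 4.** For the polynomial bonus, the same induction shows that $\limsup_n\mathbb ER_u(n,\alpha)^r<\infty$ for all $r$. Indeed, take $\eta=1$ in (8). By Cauchy–Schwarz and Lemma 3,
$$\mathbb ED_v(1+\beta_v)^r\le C\sum_{i\ge0}(2+i)^r\Pr(\beta_v=i)^{1/2}.$$
This is bounded because $\beta_v$ has a bounded moment of order $2r+4$. Off $\mathcal G_n$, the number $n$, and hence $R_u(n,\alpha)$, is bounded by a polynomial in $T$, which has all moments. Bounded second moments and statement 2 give $\mathbb E\|x(n)-x^{\rm seq}(n)\|_1\to0$.

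**Statement 1 implies statement 3.** At depth 2, put $\Gamma_v=L_v(n)-L_v^{\rm seq}(n)$, so that $\mathrm{Excess}(n)=\sum_v\Delta_v\mathbb E\Gamma_v$. The two runs share the walk $Z$.

Assume only (B) for the moment. On $\mathcal G_n$, Lemma 2 gives $-D_v(\eta)\le\Gamma_v\le D_v(M)$. Off $\mathcal G_n$, (3) gives $|\Gamma_v|\le CT$, and $T$ is integrable. By Lemma 3,
$$\text{under (B),}\quad \Gamma_v\text{ is uniformly integrable and }\ \mathbb E(-\Gamma_v)_+\to0.\tag{9}$$
If (A) also holds, then $\Gamma_v\to0$ in probability by statement 2, so $\mathbb E\Gamma_v\to0$. ∎

## C Proofs: The Conditions Are Necessary

In this appendix and the next, tasks have depth 2 and the schedule is the pipeline.

### C.1 Steering the Walk

Fix $z$, and put $\sigma=\tau(z)$ and $U_l=\sum_{i=1}^l(X_{v,\sigma+i}-\mu_v)$. Since $\sigma$ is a stopping time, $U$ is a centered random walk whose law does not depend on $n$. By (4), with probability tending to one, $\sigma=J+\mathcal O(J^{3/5})$ and
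$$z-1<Z(\sigma)\le z,\qquad Z(\sigma+l)=Z(\sigma)+U_l-l\Delta/2+o(1)\quad(0\le l\le J^{1/4}).\tag{10}$$
The error is uniform, because the square-root term has increments $\Delta/2+\mathcal O(J^{-2/5})$ in this range.

The steps of $Z$ here are $X-a+o(1)$, where $a=\mu_v+\Delta/2\in(0,1)$. Suppose that $v$ has a density bounded away from zero on $[0,1]$. Each step then falls in any prescribed subinterval of $(-a,1-a)$ of fixed length with conditional probability bounded away from zero.

Take $z=3$. Fix $\eta>0$ and a finite sequence of target heights that starts at $2$ and has steps in $(-a,1-a)$. By conditioning step by step, the following event has probability bounded away from zero as $n\to\infty$. The walk moves from $Z(\sigma)$ to the vicinity of $2$ in a fixed number of steps while staying above $1$, and then follows the targets to within $\eta$. We call this *steering*.

### C.2 Forcing Extra Rollouts

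**Lemma 4.** *Consider a regular two-action task, and assume (B). Fix $1\le k\le M-1$, $q\in(\mu_v,1]$, $\eta\in(0,1]$ and $y,\lambda\ge0$. Let $n\to\infty$ along a sequence on which $Np(N,k,q)\le\lambda+o(1)$ uniformly for $N\in W_1(J)$. Put $d=\lambda+f(k)\Delta/2$.*

*Suppose that $i_0,i_1\in W_1(J)$ satisfy $i_0+2M-1\le i_1<\tau(\eta)$, and that*
$$Z(j)\le y\quad(i_0\le j<i_0+M),\qquad Z(j)\ge y+d+\eta\quad(i_1-M<j\le i_1).$$
*Then $L_v(n)\ge i_1+k+1$ on $\mathcal G_n$, provided $C_1$ and $n$ are large.*

*Proof.* By Lemma 2, $N_v(n)>i_1$. Under the pipeline schedule, $N_v$ grows by at most one per decision. The decisions with $i_1-M<N_v\le i_1$ thus form an interval $\mathcal I$ of at least $M$ decisions before $n$, and $N_v=i_1$ at the last of them.

Let $s_0$ be the decision that selects $v$ when $L_v=i_0+M-1$. It precedes $\mathcal I$, and its completed count $N_0$ lies in $[i_0,i_0+M)$. By (5), $Z(N_0,s_0)\ge-o(1)$. Since $Z(N_0)\le y$,
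$$\sqrt{N_0}\big(\sqrt{h(n)}-\sqrt{h(s_0)}\big)\le y+o(1).$$
For $s\in\mathcal I$ we have $s>s_0$ and $N/N_0=1+o(1)$. Hence
$$Z(N,s)\ge Z(N)-y-o(1)\ge d+\eta-o(1).$$
Also $Q\le q$ and $b\le\Delta+o(1)$. If $O\le k$, monotonicity shows that the two subtracted terms in (5) total at most $d+o(1)$. Thus *every decision in $\mathcal I$ with $O_v\le k$ selects $v$*.

Let $P_s$ be the number of pending rollouts of $v$ just after decision $s$. If $P_s\le k$ throughout $\mathcal I$, then $v$ is selected $M$ times in a row. This gives $P_s=M>k$, a contradiction. Once $P_s\ge k+1$, this persists in $\mathcal I$: at most one rollout completes per decision, and it is replaced if the pending count drops to $k$. At the end of $\mathcal I$, therefore, $L_v\ge i_1+k+1$. ∎

### C.3 Completing Theorem 1

Suppose (A) or (B) fails. We find a regular two-action task and a sequence of $n$ along which $\Pr(\Gamma_v\ge1)$ is bounded away from zero and $\mathbb E(-\Gamma_v)_+\to0$. This refutes statements 2–4 and proves the final claim of the theorem.

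**Case 1: (B) holds and (A) fails at $(k,q)$.** Let $\lambda=\liminf_NNp(N,k,q)$. Choose $\Delta=1-q$ if $f(k)\le k$, and a small $\Delta\in(0,1-q)$ otherwise. For $\mu_v<q$ close to $q$, the failure of (A) gives
$$d=\lambda+f(k)\Delta/2<k(\mu_v+\Delta/2)=ka.$$
Give $v$ a density with mean $\mu_v$ that is bounded away from zero on $[0,1]$. Let the best leaf return the constant $\mu_v+\Delta$.

Choose $N_r\to\infty$ with $N_rp(N_r,k,q)\to\lambda$, and let $n_r$ be the least integer for which $J-J^{2/3}\ge N_r$. Every $N\in W_1(J)$ then lies in $[N_r,(1+o(1))N_r]$. Since $p$ is nonincreasing in $N$, the sequence $n_r$ meets the hypothesis of Lemma 4.

Fix $\eta<1/2$ with $d+9\eta<ka$, and steer the walk as follows.

1. Descend to $3\eta$ and stay there for $M$ indices, starting at $i_0$.
2. Rise to $d+6\eta$ and stay there for $M$ indices, ending at $i_1$.
3. Fall to $-3\eta$ in $k$ equal steps, each of size less than $a$.

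On this event and $\mathcal G_n$, Lemma 4 with $y=4\eta$ gives $L_v(n)\ge i_1+k+1$. Lemma 2 gives $L_v^{\rm seq}(n)\le\tau(-\eta)\le i_1+k$. So $\Gamma_v\ge1$ with probability bounded away from zero, and (9) controls the negative part.

**Case 2: (B) fails.** For some $\varepsilon\in(0,1]$ and infinitely many $n$, we have $p(n,M-1,1)\ge\varepsilon/h(n)$. Let the best leaf return $1$, and let $v$ be uniform on $[0,1]$, so that $a=3/4$. We claim that for large such $n$,
$$L_v(n)\ge\tau(-\varepsilon/3)\quad\text{on }\{h(n)\ge2G\}.\tag{11}$$

By (4), $\tau(-\varepsilon/3)\le2J$, so we may assume $L_v(n)\le2J$. Then some decision $s\in[n-\mathcal O(h(n)),n)$ selects the best leaf with $O_v=0$. At that decision the best leaf has $M-1$ pending rollouts and between $n/2$ and $n$ completed ones. Hence
$$I_v\le I_{u^*}\le1-\varepsilon/h(n)+\mathcal O\big(\sqrt{h(n)/n}\big)\le1-\varepsilon/(2h(n)).$$
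The bonus of $v$ is therefore below $1$, so $j=L_v(s)\ge h(n)-o(1)$. It follows that $Z(j)=j(I_v-1)+o(1)\le-\varepsilon/3$. By (4), $j\ge J-J^{2/3}$, which proves (11).

Put $\eta=\varepsilon/12$, and in this case define $T$ and $\mathcal G_n$ from the sequential run alone. On $\mathcal G_n$, (11) and Lemma 2 give
$$\Gamma_v\ge\tau(-4\eta)-\tau(-\eta)\ge0.$$
Off $\mathcal G_n$, we have $\Gamma_v\ge-CT$. Thus $\mathbb E(-\Gamma_v)_+\to0$.

Now steer the walk down to $2\eta$, and then in one step to $-5\eta/2$. It crosses $-\eta$ strictly before $-4\eta$. So $\Gamma_v\ge1$ with probability bounded away from zero. ∎

### C.4 Proof of Proposition 1

By Theorem 1, we may assume (A). Let the two leaves return the constants $1$ and $0$. The excess regret is then an integer. If it vanishes, the two runs eventually have equal counts and make the same decisions.

By Lemma 1, $L_v^{\rm seq}(s)\asymp\ln s$. So infinitely many decisions $s$ select $v$ while the preceding $M$ decisions do not. Compare the parallel decision $s-1$ with the sequential decision $s$. The bonuses of $v$ differ by $\mathcal O(1/(s\ln s))$, and those of the best leaf by $\mathcal O(s^{-3/2}\sqrt{\ln s})$.

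In the parallel run, $v$ has no penalty. By (A), the penalty on the best leaf is at least $p(s,1,3/4)\ge1/(2s)$ for large $s$. The parallel run therefore selects $v$ at $s-1$, a contradiction. ∎

## D Proofs: The Excess Regret of WU-UCT

Here $p=0$ and $f(k)=k$, so (B) and (9) hold.

**Part 1.** Take $k=1$ and $\lambda=0$, so that $d=\Delta/2<a$. Lemma 4 applies along all $n$, and does not require a constant best leaf. The steering argument of Case 1, together with (9), gives $\liminf_n\mathbb E\Gamma_v>0$.

**Part 2.** By part 1, it suffices to treat large $M$. Let $v$ be uniform on $[0,1]$, and let the best leaf return $1/2+\Delta$, with $\Delta=M^{-1/2}$. Use (10) with $z=2\sqrt M$.

By Donsker's theorem, as $M\to\infty$ the process
$$t\mapsto2+\big(U_{\lfloor tM\rfloor}-\lfloor tM\rfloor\Delta/2\big)/\sqrt M$$
converges to a Brownian motion started at $2$, with variance $1/12$ and drift $-1/2$. Hence there is $\pi_0>0$ such that, for all large $M$, the following hold together with probability at least $\pi_0$:

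- the process stays in $(1,3)$ on $[0,1]$;
- it stays above $1$ on $[1,2]$ and above $4$ on $[2,3]$;
- it is below $-1$ at time $7/2$.

Fix such an $M\ge64$ and let $n\to\infty$. Apply Lemma 4 with
$$k=M-1,\quad \lambda=0,\quad \eta=1,\quad y=3\sqrt M+1,\quad i_0=\sigma,\quad i_1=\sigma+3M.$$
Its hypotheses hold because $d<\sqrt M/2$ and $4\sqrt M-2\ge y+d+1$. We obtain $L_v(n)\ge\sigma+4M$, while $L_v^{\rm seq}(n)\le\tau(-1)\le\sigma+7M/2$. By (9),
$$\liminf_n\mathrm{Excess}(n)\ge\pi_0\Delta M/2=\pi_0\sqrt M/2.$$

**Part 3.** Fix an inferior leaf $v$, and use (10) with $z=M\Delta/2+2$. With probability tending to one,
$$0\le Z(\sigma+l)-\big[U_l+(M-l)\Delta/2\big]\le3\qquad(0\le l\le J^{1/4}).\tag{12}$$
Define two almost surely finite variables, whose laws do not depend on $n$:
$$\nu_0=\min\{l\ge0:U_l+(M-l)\Delta/2\le1\},$$
$$\nu_1=\min\Big\{l\ge0:\max_{l<i\le l+M}U_i<l\Delta/2-4\Big\}.$$
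Work on the event that $\mathcal G_n$ and (12) hold and that $\nu_0,\ \nu_1+M\le J^{1/4}$. Its probability tends to one. On this event, $L_v^{\rm seq}(n)\ge\tau(1)\ge\sigma+\nu_0$.

Suppose WU-UCT selects $v$ before decision $n$ with $L_v=\sigma+M+\nu_1$. Then (5) and (6) give $Z(\sigma+M+\nu_1-O)\ge O\Delta/2-1$. By (12), $U_{M+\nu_1-O}\ge\nu_1\Delta/2-4$, which contradicts the definition of $\nu_1$. Hence $\Gamma_v\le M+\nu_1-\nu_0$.

Wald's identity gives $\mathbb E\nu_0\ge M-2/\Delta$. By uniform integrability,
$$\limsup_n\Delta\,\mathbb E\Gamma_v\le\Delta\,\mathbb E\nu_1+2.$$
It remains to show that $\mathbb E\nu_1=\mathcal O(\sqrt M/\Delta)$, with an absolute constant.

*Suppose $\Delta\ge M^{-1/2}$.* For $l\ge16/\Delta$, the maximal form of Hoeffding's inequality gives
$$\Pr(\nu_1>l)\le\Pr\Big(\max_{i\le l+M}U_i\ge l\Delta/4\Big)\le e^{-l^2\Delta^2/(8(l+M))}\le e^{-l^2\Delta^2/(16M)}+e^{-l\Delta^2/16}.$$
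Summing over $l$ yields $\mathbb E\nu_1=\mathcal O(\sqrt M/\Delta+\Delta^{-2})=\mathcal O(\sqrt M/\Delta)$.

*Suppose $\Delta<M^{-1/2}$.* Proceed in rounds. In each round, wait for an index $l$ with $U_l-l\Delta/2\le-\sqrt M-5$. Then observe up to $M$ further steps, and stop with a failure as soon as $U$ has risen by $\sqrt M$. If there is no failure, then $\nu_1\le l$.

By Kolmogorov's inequality, each round fails with conditional probability at most $1/4$. At the start of each round, $U_l-l\Delta/2$ is at most $\sqrt M+5$ above the waiting level, and its steps are at least $-2$. By Wald's identity, the conditional mean length of a round is at most $2(\sqrt M+7)/\Delta+M$. Since $M\le\sqrt M/\Delta$, we again get $\mathbb E\nu_1=\mathcal O(\sqrt M/\Delta)$.

Summing over the $K-1$ inferior leaves completes the proof. ∎
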